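# A short proof that the clutter inequalities define facets of the chordal graph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chordal graph polytope is the convex hull of the zero-one vectors recording the complete sets of chordal graphs on a fixed node set. Studený and Cussens proved that every non-trivial clutter containing a singleton induces a facet of this polytope. We give a short proof of their theorem, based on one family of graphs and a rank count. The method also applies under a clique size limit, where it determines exactly which clutter inequalities define facets.

*Keywords:* decomposable models, characteristic imset, chordal graph polytope, clutter inequalities, facets

## 1. Introduction: the theorem and its earlier proof

*Decomposable models* are the graphical models described by chordal undirected graphs [4]. When these graphs are encoded by *characteristic imsets* [3], the usual scores become affine functions. Learning a decomposable model then amounts to linear optimization over the *chordal graph polytope*, studied by Lindner [5]. The facets of this polytope supply cutting planes for integer linear programming.

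Studený and Cussens [8, 9] introduced the *clutter inequalities*, and the main result of [9] is that they are facet-defining. Its proof [9, Appendix D] recovers the coefficients of an arbitrary equation satisfied on the face. It sorts the coordinates into four classes, distinguishes clutters with one singleton from those with several, and uses six constructions of pairs of graphs and a seventh for the constant term.

The closest later work is that of Studený, Cussens and Kratochvíl [10, 11]. They showed that the facets arise from the vertices of a certain *dual polyhedron*, and they disproved the conjecture that the clutter inequalities and one lower bound describe the polytope. Their result opens another route to the facet property, but the correspondence between vertices and facets has to be established first. The edges of the polytope were studied by Linusson and Restadh [6].

The proof below is direct and treats all clutters alike. Its only external graph-theoretic ingredient is Dirac's theorem on simplicial nodes, which is needed for validity alone.

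Some ideas come from [9]. Our basis is the one behind the Möbius inversion used there, our validity proof is a node-by-node version of theirs, and graphs built from two overlapping complete sets occur in their step D.1. The simplification has two sources. We attach all remaining nodes as leaves to a single node, and we compute modulo the vectors which these leaves contribute. No result of [8–11] is assumed.

The main theorem is proved in §§ 3–5. In § 6 we extend it to a clique size limit. This strengthens [9, Lemma 5] and answers a question from [9, § 11].

## 2. Basic concepts

Throughout, $N$ is a finite set with $n:=|N|\ge 2$, and $\mathcal P(N)$ is its power set. We write $\delta(\cdot)$ for the truth value, 1 or 0, of a statement.

### 2.1. Chordal graphs and simplicial nodes

An undirected graph is *chordal* if it has no induced cycle of length four or more. A set of nodes is *complete* if its elements are pairwise adjacent; this includes the empty set. A node is *simplicial* if its neighbours form a complete set.

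Deleting a node preserves chordality. So does adding a simplicial node, since such a node cannot lie on an induced cycle of length four or more. We use the following classical fact.

**Dirac's theorem** ([1]; see also [4, Chapter 2]). *A chordal graph with at least two nodes has at least two simplicial nodes.*

### 2.2. Characteristic imsets and the polytope

**Definition 1** (characteristic imset, chordal graph polytope)**.** For a chordal graph $G$ whose node set is contained in $N$, define $\mathsf c_G\in\mathbb R^{\mathcal P(N)}$ by
$$\mathsf c_G(S):=\delta(S\text{ is a complete set of nodes of }G).$$
The *chordal graph polytope* is
$$D_N:=\operatorname{conv}\{\mathsf c_G : G\text{ is a chordal graph with node set }N\}.$$

The $n+1$ coordinates with $|S|\le1$ equal 1 throughout $D_N$. Omitting them, as in [9], does not affect the faces. It also shows that $\dim D_N\le 2^n-n-1$.

### 2.3. The basis of complete graphs

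For $T\subseteq N$, let $\mathsf u_T$ be the imset of the complete graph with node set $T$, that is,
$$\mathsf u_T(S):=\delta(S\subseteq T).$$
These vectors form a basis of $\mathbb R^{\mathcal P(N)}$: when sets are ordered by size, their matrix is triangular with unit diagonal.

If $a$ is a simplicial node of $G$ with neighbourhood $B$, then the complete sets containing $a$ are the subsets of $B\cup\{a\}$ that are not subsets of $B$. Hence
$$\mathsf c_G=\mathsf c_{G-a}+\mathsf u_{B\cup\{a\}}-\mathsf u_B. \tag{1}$$
This is the usual node-by-node expansion of standard imsets [7], written for characteristic imsets.

## 3. Clutter inequalities

A *clutter* is a family of sets none of which contains another.

**Definition 2** (clutter inequality)**.** Let $\mathcal L\subseteq\mathcal P(N)$ be a clutter containing a singleton. Its *clutter inequality* is
$$1\le v(\mathsf c,\mathcal L):=\sum_{\emptyset\ne\mathcal B\subseteq\mathcal L}(-1)^{|\mathcal B|+1}\,\mathsf c\Big(\bigcup\mathcal B\Big). \tag{2}$$

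From now on we fix such a clutter and a singleton $\{\gamma\}\in\mathcal L$, and we put
$$M:=N\setminus\{\gamma\},\qquad f(T):=\delta(T\text{ contains a member of }\mathcal L).$$
The function $f$ is non-decreasing and equals 1 on every set containing $\gamma$. All members of $\mathcal L$ other than $\{\gamma\}$ are non-empty subsets of $M$. Thus $f(\emptyset)=0$, and $f(M)=1$ if $|\bigcup\mathcal L|\ge2$.

The function $v(\cdot,\mathcal L)$ is linear. Its values on the basis are
$$v(\mathsf u_T,\mathcal L)=1-\prod_{L\in\mathcal L}\big(1-\delta(L\subseteq T)\big)=f(T), \tag{3}$$
as one sees by expanding the product.

## 4. Validity of the inequalities

**Theorem 1** (validity; [9, Theorem 1])**.** *For every clutter $\mathcal L\subseteq\mathcal P(N)$ containing a singleton, the inequality (2) holds on $D_N$.*

*Proof.* Take a chordal graph with node set $N$. By Dirac's theorem, we can delete simplicial nodes other than $\gamma$, one at a time, until only $\gamma$ remains. By (1) and (3), deleting $a$ with neighbourhood $B$ lowers $v$ by $f(B\cup\{a\})-f(B)\ge0$. The final value is $f(\{\gamma\})=1$, so the initial value is at least 1. ∎

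## 5. The inequalities define facets

For $A\subseteq B\subseteq M$, construct a graph $G(A,B)$ with node set $N$ as follows:

> start with the complete graph on $B$, add $\gamma$ with neighbourhood $A$, and attach each node of $M\setminus B$ to $\gamma$ as a leaf.

Each node is simplicial when it is added, so the graph is chordal. Put $\mathsf d_a:=\mathsf u_{\{a,\gamma\}}-\mathsf u_{\{\gamma\}}$ for $a\in M$. Then (1) gives
$$\mathsf c_{G(A,B)}=\mathsf u_B+\mathsf u_{A\cup\{\gamma\}}-\mathsf u_A+\sum_{a\in M\setminus B}\mathsf d_a, \tag{4}$$
and therefore (3) gives
$$v(\mathsf c_{G(A,B)},\mathcal L)=1+f(B)-f(A). \tag{5}$$

**Theorem 2** (main theorem; [9, Theorem 2])**.** *If a clutter $\mathcal L\subseteq\mathcal P(N)$ contains a singleton and $|\bigcup\mathcal L|\ge2$, then (2) defines a facet of $D_N$.*

*Proof.* Let $F$ be the face of $D_N$ on which (2) holds with equality. It is a proper face, because (5) equals 2 for $G(\emptyset,M)$.

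Let $W$ be the linear span of $F$ together with the $n+1$ vectors $\mathsf u_\emptyset$, $\mathsf u_M$ and $\mathsf d_a$, $a\in M$. By (4) and (5),
$$\mathsf u_B+\mathsf u_{A\cup\{\gamma\}}-\mathsf u_A\in W\qquad\text{whenever }A\subseteq B\subseteq M\text{ and }f(A)=f(B). \tag{6}$$
Taking $A=B=T$ shows that $\mathsf u_{T\cup\{\gamma\}}\in W$ for every $T\subseteq M$. Hence $\mathsf u_B-\mathsf u_A\in W$ for every pair $(A,B)$ in (6). Since $f(\emptyset)=0$ and $f(M)=1$, one of $(\emptyset,T)$ and $(T,M)$ is such a pair, so $\mathsf u_T\in W$ as well.

Thus $W$ contains all $2^n$ basis vectors. Consequently $F$ contains $2^n-n-1$ linearly independent vectors, and
$$\dim F\ge 2^n-n-2\ge\dim D_N-1.$$
Being proper, $F$ is a facet. ∎

The proof also provides an affine basis of the facet. The graphs $G(T,T)$ with $|T|\le1$ all equal the star centred at $\gamma$, so there are $2^{n-1}-n+1$ distinct graphs $G(T,T)$. We used one more graph for each of the $2^{n-1}-2$ non-empty proper subsets of $M$. The total is exactly $2^n-n-1$.

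**Example 1** (three nodes)**.** Let $N=\{a,b,\gamma\}$ and $\mathcal L=\{\{a,b\},\{\gamma\}\}$, so that (2) reads $\mathsf c(N)\le\mathsf c(\{a,b\})$. The proof uses four graphs: the path $a-\gamma-b$, the triangle, and the two graphs whose only edge is incident with $\gamma$. Their imsets affinely span a three-dimensional face of the four-dimensional polytope $D_N$.

## 6. The case of a clique size limit

For $2\le k\le n$, let $D_N^k\subseteq D_N$ be the convex hull of the imsets of those chordal graphs with node set $N$ whose complete sets have at most $k$ elements.

**Definition 3** (union graph)**.** The *union graph* of $\mathcal L$ for the limit $k$ has the node set
$$\mathcal R:=\{L\in\mathcal L: L\ne\{\gamma\},\ |L|\le k\}.$$
Distinct $L,R\in\mathcal R$ are adjacent if $|L\cup R|\le k$.

**Theorem 3** (codimension under a clique size limit)**.** *Let $2\le k\le n$, let $\mathcal L\subseteq\mathcal P(N)$ be a clutter containing $\{\gamma\}$, and let its union graph have $t\ge0$ connected components. Then (2) defines a face of $D_N^k$ of dimension $\dim D_N^k-t$. In particular, it defines a facet if and only if the union graph is non-empty and connected.*

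The proof adapts the rank count of § 5 and is given in Appendix A. The hypotheses of [9, Lemma 5] are that $|\bigcup\mathcal L|\ge2$ and $|L\cup R|\le k$ for all $L,R\in\mathcal L$. They make the union graph non-empty and complete, so that lemma is a special case.

**Example 2** (a connected union graph that is not complete)**.** Let $N=\{a,b,c,d,e\}$, $k=3$ and $\gamma=e$, and write sets as words. For $\mathcal L=\{ab,bc,cd,e\}$, the union graph is the path $ab-bc-cd$. Hence
$$\mathsf c(abc)+\mathsf c(bcd)+\mathsf c(abe)+\mathsf c(bce)+\mathsf c(cde)\le \mathsf c(ab)+\mathsf c(bc)+\mathsf c(cd)$$
defines a facet of $D_N^3$, although $|ab\cup cd|>3$. Removing $bc$ gives the clutter of [9, Example 4], whose face has codimension two.

**Example 3** (forests)**.** For $k=2$, the union graph is non-empty and connected exactly when $\mathcal R$ is a non-empty family of singletons or consists of one pair. These cases give the familiar inequalities for the forest polytope [2]: a set $C$ of at least two nodes spans at most $|C|-1$ edges, and each edge coordinate is non-negative.

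## 7. Conclusion: scope and an open task

The facet property follows from the single identity (4) and a count of $n+1$ auxiliary vectors. The same identity settles the case of a clique size limit.

One can restrict the complete sets further, to an arbitrary family closed under subsets, as proposed in [9, § 2.5]. The edges at $\gamma$ used in our construction may then be forbidden, and we do not treat that setting.

## Appendix A. Proof of Theorem 3

Let $F$ be the face of $D_N^k$ defined by (2), and let $\mathcal R_1,\dots,\mathcal R_t$ be the components of the union graph. We have to show that $\dim F=\dim D_N^k-t$.

*Proof.* Choose $R_i\in\mathcal R_i$ for each $i$, and put $\mathcal K:=\{S\subseteq N:|S|\le k\}$. Since $n+1$ of the coordinates in $\mathcal K$ are constant and those outside $\mathcal K$ vanish, $\dim D_N^k\le|\mathcal K|-n-1$. The graph $G(A,B)$ respects the clique size limit whenever $|A|<k$ and $|B|\le k$.

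*Lower bound.* Let $W$ be the linear span of $F$ together with the $n+t$ vectors $\mathsf u_\emptyset,\mathsf u_{R_1},\dots,\mathsf u_{R_t}$ and $\mathsf d_a$, $a\in M$. By (4) and (5), the statement (6) holds for this $W$, provided $|A|<k$ and $|B|\le k$. Taking $A=B$ shows that $\mathsf u_S\in W$ for every $S\in\mathcal K$ containing $\gamma$. It follows that
$$\mathsf u_B-\mathsf u_A\in W\qquad\text{whenever }A\subseteq B\subseteq M,\ |B|\le k\text{ and }f(A)=f(B). \tag{A.1}$$
Indeed, this is trivial if $A=B$, and otherwise $|A|<k$.

If $L,R\in\mathcal R$ are adjacent, two applications of (A.1) with $B=L\cup R$ give $\mathsf u_L-\mathsf u_R\in W$. Every $L\in\mathcal R$ is joined by a path to some $R_i$, so $\mathsf u_L\in W$.

Now let $T\subseteq M$ with $|T|\le k$. Take $A=\emptyset$ if $f(T)=0$, and otherwise let $A$ be a member of $\mathcal R$ contained in $T$. Then (A.1) with $B=T$ gives $\mathsf u_T\in W$.

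So $W$ contains $\mathsf u_S$ for all $S\in\mathcal K$. Hence $F$ contains $|\mathcal K|-n-t$ linearly independent vectors, and
$$\dim F\ge|\mathcal K|-n-t-1\ge\dim D_N^k-t.$$

*Upper bound.* Put $\mathcal L_i:=\mathcal R_i\cup\{\{\gamma\}\}$ and $s_i(\mathsf c):=v(\mathsf c,\mathcal L_i)-1$. For $\mathsf c\in D_N^k$, the term of (2) indexed by $\mathcal B$ vanishes unless $|\bigcup\mathcal B|\le k$. The term indexed by $\{\{\gamma\}\}$ equals 1. Every other non-empty $\mathcal B$ with $|\bigcup\mathcal B|\le k$ is contained in exactly one $\mathcal L_i$, because its members other than $\{\gamma\}$ are pairwise adjacent nodes of the union graph. Therefore
$$v(\mathsf c,\mathcal L)-1=\sum_{i=1}^t s_i(\mathsf c)\qquad\text{for }\mathsf c\in D_N^k.$$
Each summand is non-negative by Theorem 1, so the affine map $s=(s_1,\dots,s_t)$ vanishes on $F$.

Apply (5) to the clutters $\mathcal L_i$. It shows that $s$ sends $\mathsf c_{G(\emptyset,\emptyset)}$ to zero. Since $R_j$ contains no other member of $\mathcal L$, it also shows that $s$ sends $\mathsf c_{G(\emptyset,R_j)}$ to the $j$-th unit vector. Thus $s$ maps the affine hull of $D_N^k$ onto $\mathbb R^t$, and its zero set in that hull has codimension $t$. Hence $\dim F\le\dim D_N^k-t$. ∎
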